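\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Zm}{\mathbb{Z}_{\max}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Dg}{\mathcal{D}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\seq}{\mathbin{;}}
\newcommand{\ph}{\varphi}
\newcommand{\col}{\mathrm{col}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}\;}

\title{Powers of Integer-Weighted Open Mean Payoff Games\\ Are Presburger Definable}
\author{Claude}
\date{Autonomous unpublished manuscript}

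\begin{document}
\maketitle

\begin{abstract}
Watanabe, Eberhart, Asada and Hasuo solve mean payoff games (MPGs) by composing open games in string diagrams, and their solver profits from repeated components. We show that a repetition can be solved for all numbers of copies at once. Let $\A$ be an open MPG with integer weights and equal left and right arities, whose wires may run in both directions. The relation between the boundary potentials of its $N$-fold sequential composition is defined by a computable Presburger formula in which $N$ is a free variable. Consequently, in an integer-weighted string diagram with non-nested repetitions, the repetition counts that make an entrance winning form an effectively semilinear set.

Behind this is a theorem on the powers of relations given by max-atom constraints with integer constants. It extends the theorem of Comon and Jurski on difference constraints, which is the one-player case. It also gives an algorithm for the maximal controlled invariant subsemimodule of a max-plus linear system, for integer data and a finitely generated constraint semimodule. We prove no upper bound on the cost of computing the formulas.
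\end{abstract}

\section{Introduction}

This paper concerns the compositional approach to \emph{mean payoff games (MPGs)} of Watanabe, Eberhart, Asada and Hasuo~\cite{WEAH}. There a game is given open ends, and such \emph{open MPGs} are assembled into string diagrams by sequential composition $\seq$ and sum $\oplus$. Wires run in both directions, so sequential composition creates loops. The solution of a diagram is computed from those of its parts, and a part that occurs several times is solved once.

An explicitly given MPG can now be solved in polynomial time; see~\cite{Comin} and the work of OpenAI that it refines. Compositionality therefore has most to offer on games that are too large to write down, and on infinite families of games. The basic source of both is repetition,
\[
  \A^N\;=\;\underbrace{\A\seq\A\seq\cdots\seq\A}_{N\text{ copies}} .
\]
The \emph{mining} benchmark of~\cite{WEAH}, a cave with $N$ identical floors, has this shape, and the experiments there identify the degree of repetition as a main factor in performance. Still, each $N$ is a separate instance, and the semantics of $\A^N$ can grow without bound (Example~\ref{ex:avg}). This leaves open whether the dependence on $N$ has a finite description, and whether one can decide that the explorer wins in caves of \emph{every} depth.

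We answer both questions positively, for integer weights and arbitrary arity. We describe an open MPG $\A$ by the relation $\Rel(\A)$ between the values that a potential can take on its left and right ends. This relation is compositional and determines the winner. We prove that
\[
  \{(x,x',N)\mid N\ge1,\ (x,x')\in\Rel(\A^N)\}
\]
is defined by a formula of Presburger arithmetic that can be computed from $\A$. In particular, the winner of a mining game with integer weights is an ultimately periodic function of the number of floors, with computable threshold and period.

The relation $\Rel(\A)$ is given by \emph{max-atoms}, constraints of the form $v\le\max(u_1+c_1,\dots,u_s+c_s)$, and the result holds for every relation so given with integer constants. Max-atoms are disjunctions of difference constraints. Iterating unrestricted disjunctions of difference constraints simulates counter machines, so the special form is essential. We use it through one property: the pointwise maximum of two solutions is a solution. This lets us work with the \emph{greatest} potential that has given boundary values, and compare it with its own translates and rearrangements. We show that this potential consists of boundedly many pieces, each made of arithmetic progressions. The bound depends neither on $N$ nor on the boundary values.

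The contributions are the following.
\begin{enumerate}
\item A structure theorem for greatest integer solutions of periodic max-atom systems (Theorem~\ref{thm:defects}), and effective Presburger definability of the powers of integer max-atom relations (Theorem~\ref{thm:power}).
\item A solution of integer-weighted string diagrams with non-nested repetitions, for all repetition counts simultaneously (Theorem~\ref{thm:main}). With nested repetitions that share counts, the existence of winning counts is undecidable (Proposition~\ref{prop:nested}).
\item Computability of the states from which an integer max-atom relation on $\Z\cup\{-\infty\}$ can be iterated forever, and hence of maximal controlled invariant subsemimodules of finitely generated semimodules, for integer data (Theorem~\ref{thm:infinite}, Corollary~\ref{cor:control}).
\end{enumerate}
Rational weights and a fixed rational threshold reduce to our setting by shifting and scaling. We do not treat irrational weights or the exact mean payoff value as a function of $N$, and we do not bound the size of the formulas.

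\myparagraph{Related Work}
Pareto fronts~\cite{WatanabePareto} and a complete equational theory~\cite{Piedeleu} have been developed for string diagrams of parity games. Like~\cite{WEAH}, they treat one diagram at a time. The correspondence between MPGs and max-atoms that we use in \S\ref{sec:rel} is well known~\cite{MSS,BNR,AGG}.

The closest earlier result is due to Comon and Jurski~\cite{CJ}: the transitive closure of a conjunction of difference constraints is effectively Presburger definable. A formula with the exponent as a parameter is given in~\cite{BIL}. Difference constraints are the max-atoms with $s=1$, and they correspond to games in which only the minimizer chooses. The result has been extended to octagonal relations~\cite{BGI}, for which termination is also decidable~\cite{BIKterm}. These extensions rest on the fact that each power is described by a matrix of fixed size, whose entries behave periodically in the exponent~\cite{BIK}. With two players the number of relevant strategies grows with the exponent, and our proof is of a different kind. Affine loops with a finite matrix monoid~\cite{FL} form another class with Presburger-definable powers, incomparable with ours.

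Abdulla et al.~\cite{Abdulla} decide energy games on one-counter graphs. In our terms, these are half-infinite chains with a fixed behaviour at their single end. Here there are two ends, and both their distance and their boundary values are variables. For an acyclic component whose wires all point the same way, taking powers amounts to iterating a min-max function~\cite{Gunawardena}. The classical theory of such maps, for instance~\cite{Kohlberg}, describes orbits asymptotically. Our formula also describes the transient part, uniformly in the starting point.

Comparing an extremal configuration with its translates is an idea from Aubry--Mather theory~\cite{Bangert} and from the sliding method for elliptic equations~\cite{BN}. We borrow the idea but use no result from these areas. Presburger arithmetic was brought into max-plus control by Gaubert and Katz~\cite{GK}. Katz~\cite{Katz} gave sufficient conditions for computing maximal controlled invariant subsemimodules. Zorzenon and Raisch~\cite{ZR} solve a further special case and describe the general problem as open.

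\myparagraph{Organization}
In \S\ref{sec:rel} we translate open MPGs into max-atom relations. In \S\ref{sec:max} we introduce periodic systems and their maximum principle, and in \S\ref{sec:defects} we derive the structure theorem. The main theorem is in \S\ref{sec:pres}, and \S\ref{sec:app} gives applications and limits. The two longer proofs are in the appendices.

\myparagraph{Notations}
We write $\Zm=\Z\cup\{-\infty\}$ and put $\max\emptyset=-\infty$. An integer interval $[a,b]$ has \emph{length} $b-a$. Relations are composed from left to right by $\seq$, and $R^N$ is the $N$-fold composition, always with $N\ge1$. In Presburger formulas, an element of $\Zm$ is coded by a flag and an integer. Presburger arithmetic is decidable, it has quantifier elimination once congruences are added, and the subsets of $\Nat^d$ it defines are effectively semilinear~\cite{GS}.

\section{Max-Atom Relations of Open Mean Payoff Games}\label{sec:rel}

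We recall open MPGs and then give them a relational semantics.

\subsection{Open Mean Payoff Games}

\begin{definition}[open MPG~\cite{WEAH}]
An \emph{open MPG (oMPG)} $\A\colon(m_{\mathbf r},m_{\mathbf l})\to(n_{\mathbf r},n_{\mathbf l})$ is a finite directed graph whose vertices are \emph{positions} and \emph{open ends}. Each position $q$ has an owner, $\exists$ or $\forall$, and a weight $w(q)$. On the left there are $m_{\mathbf r}$ entrances and $m_{\mathbf l}$ exits, and on the right $n_{\mathbf r}$ exits and $n_{\mathbf l}$ entrances. An entrance has one successor and no predecessor. An exit has no successor and at most one predecessor. In this paper all weights are integers.
\end{definition}

The sum $\A\oplus\B$ is the disjoint union. The composition $\A\seq\B$ identifies the right ends of $\A$ with the left ends of $\B$ and hides them, replacing each path through hidden ends by an edge. Identities, swaps and bent wires are oMPGs without positions, so feedback can be expressed with $\seq$ and $\oplus$.

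A player who cannot move loses, and $\exists$ wins an infinite play if its mean payoff is nonnegative. A memoryless $\exists$-strategy keeps one outgoing edge at each $\exists$-position that has any. Call it \emph{safe} from an entrance $i$ if, in the resulting graph, $i$ reaches neither a dead end of $\exists$ nor a cycle of negative weight. Since $\forall$ can follow any simple path or lasso without memory, the classification of~\cite{WEAH} reads as follows. The entrance $i$ is \emph{winning} if under some safe strategy it reaches no exit, \emph{losing} if no strategy is safe, and \emph{pending} otherwise.

\subsection{Potentials and Max-Atoms}

\begin{definition}[max-atom relation]
A \emph{max-atom} is a constraint $v\le\max(u_1+c_1,\dots,u_s+c_s)$, with $s\ge0$, variables $v,u_1,\dots,u_s$ and integers $c_1,\dots,c_s$. We call $v$ its \emph{head}. Under an assignment, a term $u_i+c_i$ with $v\le u_i+c_i$ is a \emph{witness}; we also call its variable $u_i$ a witness.

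A \emph{max-atom relation} over $\Z$ or over $\Zm$ is a relation $R(x,x')$ defined by a finite conjunction of max-atoms in the tuples $x,x'$ and in existentially quantified \emph{auxiliary} variables. All variables range over the chosen domain.
\end{definition}

\begin{definition}[potential; the relation $\Rel(\A)$]
A \emph{potential} on $\A$ is a map $\ph$ from its vertices to $\Zm$ such that
\begin{alignat*}{2}
 \ph(i)&\le\ph(s) &&\text{for each entrance $i$ with successor $s$,}\\
 \ph(q)&\le w(q)+\max\{\ph(s)\mid q\to s\}\qquad &&\text{for each $\exists$-position $q$,}\\
 \ph(q)&\le w(q)+\ph(s) &&\text{for each $\forall$-position $q$ and edge $q\to s$.}
\end{alignat*}
The relation $\Rel(\A)$ consists of the pairs $(x,x')$ such that some potential equals $x$ on the left ends and $x'$ on the right ends. It is a max-atom relation over $\Zm$.
\end{definition}

The next statement is the usual certificate for MPGs, written for open games.

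\begin{proposition}[compositionality and adequacy]\label{prop:adequacy}
We have $\Rel(\A\seq\B)=\Rel(\A)\seq\Rel(\B)$, and $\Rel(\A\oplus\B)$ is $\Rel(\A)\times\Rel(\B)$ up to the order of coordinates. An entrance $i$ is not losing iff some potential is finite at $i$. It is winning iff some potential is finite at $i$ and is $-\infty$ at every exit.
\end{proposition}

\begin{proof}
The claim on $\oplus$ is immediate. Potentials on $\A$ and $\B$ that agree on the shared ends give a potential on $\A\seq\B$, by chaining the inequalities along hidden wires. Conversely, take a potential on $\A\seq\B$. Give each hidden end the value of the first visible vertex to which its wire leads, or $-\infty$ if the wire is a closed loop. No edge enters such a loop, because exits have at most one predecessor. This yields potentials on $\A$ and $\B$.

Given a strategy that is safe from $i$, put $\ph=-\infty$ on the vertices that $i$ does not reach. For a reachable $v$, let $\ph(v)$ be the least weight of a finite path from $v$ under the strategy, where the last vertex is not counted and open ends weigh $0$. This is a potential, and it is finite exactly on the reachable vertices. Conversely, given a potential that is finite at $i$, let $\exists$ move to a successor of largest potential. Then $i$ reaches only vertices of finite potential, so it reaches no dead end of $\exists$ and no exit of potential $-\infty$. Summing the inequalities shows that reachable cycles have nonnegative weight.
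\end{proof}

\begin{example}[repetition computes averages]\label{ex:avg}
Let
\[
 F(x,y)=\bigl(\max(x-1,\min(x,y)),\ \min(y+1,\max(x,y))\bigr).
\]
Reading $\max$ as $\exists$ and $\min$ as $\forall$ gives an acyclic oMPG $\A$ with two entrances and two exits, such that $\Rel(\A^N)=\{(z,z')\mid z\le F^N(z')\}$. On integers, $F$ sends $(x,y)$ to $(x-1,y+1)$ if $x>y$, and fixes it otherwise. So the first coordinate of $F^N(x,y)$ is $\lfloor(x+y)/2\rfloor$ whenever $0\le x-y\le2N$.

A single $\exists$-strategy in $\A^N$ guarantees a value of the form $\min(x+a,y+b)$. If it is optimal at $(2s,0)$, where $1\le s\le N$, then comparison with $(2s-1,0)$ forces $a=-s$. Thus any semantics that lists the optimal strategies needs at least $N$ of them.
\end{example}

\section{A Maximum Principle for Periodic Systems}\label{sec:max}

Unrolling a max-atom relation gives a system of constraints on a strip. Our induction passes to subsystems that are invariant only under a longer shift, so we allow an arbitrary period. In this section and the next, all values are in $\Z$.

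\begin{definition}[periodic system]
Let $X$ be a finite set of labels. For $v=(q,j)\in X\times\Z$, we call $\col(v)=j$ the \emph{column} of $v$, and we write $v+t=(q,j+t)$. A \emph{system} $\Sigma$ of \emph{period} $p_0\ge1$ consists of a set $V\subseteq X\times\Z$ of \emph{nodes} and, for each $j\in\Z$, a finite set of max-atoms on the nodes of columns $j$ and $j+1$, called the atoms of \emph{step} $j$. Both are invariant under the shift by $p_0$. The \emph{width} of $\Sigma$ is the largest number of nodes in a column. We fix an integer $W\ge1$ that bounds the absolute values of all its constants.
\end{definition}

\begin{definition}[maximal solution]
A \emph{solution} on $I=[a,b]$ gives an integer \emph{height} $\ph(v)$ to each node with column in $I$, so that the atoms of steps $a,\dots,b-1$ hold. It is \emph{maximal} if $\psi\le\ph$ for every solution $\psi$ on $I$ that agrees with $\ph$ on the \emph{end columns} $a$ and $b$. A subinterval of $I$ is called a \emph{window}.
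\end{definition}

Solutions are closed under pointwise maximum and under adding a constant. Shifting by a multiple of $p_0$ preserves both solutions and maximality. The restriction of a maximal solution to a window is maximal, because a competitor on the window can be spliced into the whole solution.

Given $\ph$, two nodes are \emph{close} if their columns differ by at most $1$ and their heights by at most $W$. From now on, a \emph{path} is a sequence of nodes in which consecutive nodes are close.

\begin{lemma}[maximum principle]\label{lem:max}
Let $\ph$ and $\psi$ be solutions on $I$.
\begin{enumerate}
\item If $\ph$ is maximal and $\psi\le\ph$ on the end columns, then $\psi\le\ph$ on $I$.
\item If $\ph$ is maximal and $\psi\le\ph$, then every node of $S=\{v\mid\psi(v)=\ph(v)\}$ is joined to an end column by a path inside $S$. In particular, taking $\psi=\ph$, every node is joined to an end column by a path.
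\item If $\ph$ is not maximal, there is a solution $\ph'\ne\ph$ with the same end columns such that $\ph\le\ph'\le\ph+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The solution $\max(\ph,\psi)$ has the same end columns as $\ph$.

(2) Suppose that a path component $Z$ of $S$ avoids the end columns. Raise $\ph$ by $1$ on $Z$. We show that the result is a solution, contradicting maximality. Only atoms with head $v\in Z$ need checking. Take a witness $u+c$ for $\psi$, so that $\ph(v)=\psi(v)\le\psi(u)+c$. If $u\in Z$, both sides are raised. If $u\notin S$, then $\ph(u)\ge\psi(u)+1$, which suffices. If $u\in S\setminus Z$, then $u$ is not close to $v$, while $\ph(u)\ge\ph(v)-W$. Hence $\ph(u)\ge\ph(v)+W+1$, and $\ph(u)+c\ge\ph(v)+1$.

(3) Let $\chi$ be a solution with the same end columns and with $d=\max_v(\chi(v)-\ph(v))\ge1$. Take $\ph'=\max(\ph,\chi-d+1)$.
\end{proof}

\section{Defects of Maximal Solutions}\label{sec:defects}

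We now show that a maximal solution consists of boundedly many arithmetic pieces.

\begin{definition}[defect; regular window]
Let $\ph$ be a solution on $I$, let $p$ be a positive multiple of $p_0$, and put $\Delta_p(v)=\ph(v+p)-\ph(v)$. A column $j$ with $[j,j+2p]\subseteq I$ is a \emph{$p$-defect} if $\Delta_p(v+p)\ne\Delta_p(v)$ for some node $v$ in it. A window $J$ is \emph{$p$-regular} if the restriction of $\ph$ to $J$ has no $p$-defect. Its \emph{slopes} are the numbers $\Delta_p(v)$ with $v$ and $v+p$ in $J$. It is \emph{$(p,C)$-regular} if, in addition, its slopes lie in $[-C,C]$.
\end{definition}

If $p$ divides $P$, then $\Delta_P(v+P)-\Delta_P(v)$ is a sum of terms $\Delta_p(u+p)-\Delta_p(u)$ with $\col(v)\le\col(u)\le\col(v)+2P-2p$. Therefore
\begin{equation}\label{eq:coarse}
 \text{for every $P$-defect $j$ there is a $p$-defect in $[j,j+2P-1]$.}
\end{equation}
In particular, a $p$-regular window is $P$-regular, and a bound on the number of $p$-defects gives one on the number of $P$-defects.

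The proof has two halves. The first says that long regular windows occur everywhere.

\begin{proposition}[existence of regular windows]\label{prop:windows}
For every system $\Sigma$ and every function $H\colon\Nat^2\to\Nat$ there is a number $G\ge1$ with the following property. Every maximal solution on an interval of length at least $G$ has a $(p,C)$-regular window of length at least $H(p,C)$, for some $p,C\le G$.
\end{proposition}

The idea is to find a window in which the nodes form thin layers that lie far apart. There the solution is described by a word over a finite alphabet, and adjacent loops of this word can be exchanged. By maximality the steeper loop comes first, and equally steep loops commute. This forces a long periodic factor. The proof is in Appendix~\ref{app:windows}.

The second half says that long regular windows with the same extreme slopes cannot keep returning with many defects in between. Call a system \emph{tame} if there are $P$ and $B$ such that every maximal solution, on every interval, has at most $B$ $P$-defects.

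\begin{proposition}[no recurrence]\label{prop:five}
Let $\Sigma$ have width $k\ge1$, and assume that all systems of smaller width are tame. For every positive multiple $p$ of $p_0$ and every $C\in\Nat$, there are a positive multiple $p'$ of $p$ and numbers $K,H$ such that no maximal solution of $\Sigma$ has windows $J_1<\dots<J_5$ with the following properties:
\begin{enumerate}
\item each $J_i$ is $(p,C)$-regular and has length at least $H$;
\item all five have the same largest slope $M$ and the same smallest slope $m$;
\item at least $K$ $p'$-defects lie strictly between any two consecutive ones.
\end{enumerate}
\end{proposition}

The intuition is as follows. By the maximum principle, no slope between the windows exceeds $M$, and the nodes of slope $M$ contain a long path. After a shear this path is nearly horizontal, and all heights can only fall. A node of slope $m<M$ falls far from the path, so a horizontal band between the two is almost always empty. An empty band splits the system into two narrower ones, which have few defects. The proof is in Appendix~\ref{app:five}.

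\begin{theorem}[boundedly many defects]\label{thm:defects}
Every periodic system is tame.
\end{theorem}

\begin{proof}
We use induction on the width, the case of width $0$ being trivial. Proposition~\ref{prop:five} gives functions $p'(p,C)$, $K(p,C)$ and $H(p,C)$; put $H(p,C)=0$ when $p$ is not a positive multiple of $p_0$. Apply Proposition~\ref{prop:windows} to $H$, obtaining $G$. Over the finitely many admissible $p,C\le G$, let $P$ be a common multiple of the $p'(p,C)$, and let $K^*$ be the largest $K(p,C)$. Let $n$ exceed four times the number of tuples $(p,C,M,m)$ with $p,C\le G$ and $|M|,|m|\le C$.

Suppose that a maximal solution has more than $n\bigl(G+1+2P(K^*+1)\bigr)$ $P$-defects. Going from left to right, we can choose $n$ windows of length $G$, with consecutive ones separated by a stretch that contains $2P(K^*+1)$ $P$-defects. By~\eqref{eq:coarse}, each stretch contains at least $K^*$ $p'(p,C)$-defects, for all admissible $p,C\le G$. Each of the $n$ windows contains a regular window as in Proposition~\ref{prop:windows}. Five of these have the same tuple $(p,C,M,m)$, which contradicts Proposition~\ref{prop:five}.
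\end{proof}

\section{Presburger Semantics of Repetition}\label{sec:pres}

We turn Theorem~\ref{thm:defects} into a formula, first for relations and then for string diagrams.

\subsection{Powers of Max-Atom Relations}

\begin{theorem}[powers are Presburger definable]\label{thm:power}
Let $R$ be a max-atom relation between $k$-tuples over $\Z$ or over $\Zm$, with integer constants. One can compute a Presburger formula $\Phi(x,x',N)$ that holds exactly when $N\ge1$ and $(x,x')\in R^N$.
\end{theorem}

\begin{proof}
We may assume that $R$ has no auxiliary variables. Indeed, append them to the state, and let the atoms read them from the primed tuple. The powers of the original relation are projections of the powers of the new one.

\emph{Definability over $\Z$.} Append a further coordinate $z$, with atoms $z\le z'$, $z'\le z$, $x_i\le z$ and $x_i'\le z$. A finite trajectory is bounded, so again the old powers are projections of the new ones. Call the new relation $R$ from now on. Placing its atoms at every step gives a system of period $1$, and $(x,x')\in R^N$ iff there is a solution on $[0,N]$ with end columns $x$ and $x'$. The solutions with given end columns are bounded above by $z$ and closed under maximum. So if one exists, a maximal one exists.

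Take $P$ and $B$ from Theorem~\ref{thm:defects}, and take $G$ from Proposition~\ref{prop:windows} for $H(p,C)=(p+1)P$. In a maximal solution, every $P$-regular window $J$ of length at least $G$ has its slopes in $[-PG,PG]$. To see this, take a $(p,C)$-regular window of length $(p+1)P$ inside $J$, with $C\le G$. For $v$ in its first $P$ columns,
\[
 p\,\Delta_P(v)=\ph(v+pP)-\ph(v)=P\,\Delta_p(v),
\]
so $|\Delta_P(v)|\le PG$. By $P$-regularity, these values are all the slopes of $J$.

There are finitely many tables $\delta$ that assign an integer $\delta(q,r)\in[-PG,PG]$ to each coordinate $q$ and each $r\in[0,P-1]$. Let $T_\delta(x,x',n)$ say that there are integers $a_{q,r}$ such that
\[
 \ph(q,r+tP)=a_{q,r}+t\,\delta(q,r)
\]
defines a solution on $[0,n]$ with end columns $x$ and $x'$. Since $P$ and $\delta$ are constants, $T_\delta$ is Presburger definable.

Cut a maximal solution at its defects. This gives at most $B+1$ $P$-regular windows and at most $2B$ single steps. Cut the windows of length less than $G$ into single steps as well. Hence $(x,x')\in R^N$ iff $x$ is linked to $x'$ by at most $2B+(B+1)G$ pieces of total length $N$, each of which is a step of $R$ or satisfies some $T_\delta$. This is a Presburger condition.

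\emph{Definability over $\Zm$.} Given $R$ over $\Zm$, define $\hat R$ over $\Z$ by appending a coordinate $z$ with $z'=z$, and adding the term $z$ to the right side of every atom of $R$. We claim that
\begin{equation}\label{eq:floor}
 (x,x')\in R^N\iff \bigl((\max(x,z),z),(\max(x',z),z)\bigr)\in\hat R^N\ \text{ for all }z\in\Z .
\end{equation}
If $\ph$ is an $R$-trajectory, then $\max(\ph,z)$, together with $z$, is an $\hat R$-trajectory. This proves one direction.

Conversely, take a trajectory $\ph_z$ for each $z$, and choose a witness for each of its atoms. There are finitely many choices, so one of them occurs for arbitrarily negative $z$. For that choice, draw an arrow from each head to its witness. Let $Z$ be the set of nodes from which zero or more arrows lead to a $z$-node, or to an end node at which $x$ or $x'$ is $-\infty$. On $Z$ we have $\ph_z\le z+c$, with $c$ independent of $z$. Hence $Z$ contains no end node at which $x$ or $x'$ is finite. Fix one of these $z$ below all finite entries of $x$ and $x'$, and replace $\ph_z$ by $-\infty$ on $Z$. An atom with head outside $Z$ has its witness outside $Z$, so the result is an $R$-trajectory from $x$ to $x'$. This proves~\eqref{eq:floor}, whose right side is Presburger definable by the first part.

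\emph{Effectiveness.} Enumerate the Presburger formulas $\Phi$ that imply $N\ge1$. For each, decide whether $\Phi(\cdot,\cdot,1)=R$ and whether $\Phi(\cdot,\cdot,N+1)=\Phi(\cdot,\cdot,N)\seq R$ for all $N\ge1$. These are Presburger sentences. By induction on $N$, they hold exactly for the correct formulas, and we have shown that a correct formula exists.
\end{proof}

Quantifying over $N$ gives the transitive closure of $R$. For difference constraints over $\Z$, this is the theorem of Comon and Jurski~\cite{CJ}.

\subsection{String Diagrams with Repetition}

\begin{definition}[flat diagram]
A \emph{parametric diagram} $\Dg(N_1,\dots,N_d)$ is a well-typed term built from oMPGs by $\seq$, $\oplus$ and \emph{repetitions} $\mathcal E^{N_i}$, where $\mathcal E$ has equal left and right arities. A parameter may occur several times. The diagram is \emph{flat} if no repetition occurs inside another. For positive integers $N_1,\dots,N_d$, it denotes an oMPG.
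\end{definition}

Flat diagrams include chains, rings, and any fixed network of these with variable lengths. We can now state the main theorem.

\begin{theorem}[solution of flat diagrams]\label{thm:main}
Let $\Dg(N_1,\dots,N_d)$ be a flat diagram with integer weights.
\begin{enumerate}
\item One can compute a Presburger formula in $x,x',N_1,\dots,N_d$ that expresses $(x,x')\in\Rel(\Dg(N_1,\dots,N_d))$.
\item For each entrance, the three sets of parameter vectors for which it is winning, losing and pending are effectively semilinear. In particular, it is decidable whether the entrance is winning for some parameter vector, and whether it is winning for all.
\item If $d=1$, one can compute $N_0$ and $P\ge1$ such that, for all $N\ge N_0$, each entrance has the same status in $\Dg(N)$ and in $\Dg(N+P)$.
\item For fixed $\Dg$, the status of an entrance can be computed in time linear in the binary length of $N_1,\dots,N_d$.
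\end{enumerate}
\end{theorem}

\begin{proof}
By flatness, the body of each repetition is a fixed oMPG $\A$. Proposition~\ref{prop:adequacy} gives $\Rel(\A^N)=\Rel(\A)^N$, so Theorem~\ref{thm:power} applies. Composition and product preserve effective Presburger definability, which proves (1). By Proposition~\ref{prop:adequacy}, the status of an entrance is a first-order property of this relation, which proves (2). Semilinear subsets of $\Nat$ are effectively ultimately periodic, which gives (3). For (4), eliminate the quantifiers once. It remains to evaluate a fixed number of linear inequalities and congruences with constant coefficients.
\end{proof}

\section{Applications and Limits}\label{sec:app}

\subsection{Finite-Horizon Values}

A \emph{min-max function} $F\colon\Z^k\to\Z^k$ has coordinates built from the variables by $\min$, $\max$ and addition of integer constants. The one-step operator of an integer-weighted MPG without dead ends is such a function, and $F^N(x)$ is the value of the $N$-step game with terminal payoff $x$.

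\begin{corollary}[closed form for value iteration]
For an integer min-max function $F$, the map $(x,N)\mapsto F^N(x)$ is effectively Presburger definable.
\end{corollary}

\begin{proof}
The relation $y\le F(x)$ is a max-atom relation, with one auxiliary variable for each subexpression. Since $F$ is monotone, its $N$-th power is $y\le F^N(x)$, and $F^N(x)$ is the greatest such $y$.
\end{proof}

\subsection{Infinite Trajectories and Max-Plus Control}

A state can have infinitely many successors, so the following does not follow from K\H{o}nig's lemma.

\begin{theorem}[infinite trajectories]\label{thm:infinite}
Let $R$ be a max-atom relation between $k$-tuples over $\Zm$, with integer constants. A state starts an infinite $R$-trajectory iff it starts trajectories of every finite length. Hence the set of these states is effectively Presburger definable.
\end{theorem}

\begin{proof}
Remove auxiliary variables as in Theorem~\ref{thm:power}. Their values in column $0$ are never read, and we set them to $-\infty$. For each $N$, let $\ph_N$ be a trajectory of length $N$ from $x$, with a witness chosen for each atom whose head is finite. Pass to a subsequence along which every $\ph_N(v)$ converges to some $\ph(v)\in\Z\cup\{\pm\infty\}$, and the choice at every atom is eventually constant.

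Let $Z=\{v\mid\ph(v)=+\infty\}$. This set avoids column $0$, and an atom with head in $Z$ has its limit witness in $Z$. For each label $q$ that occurs in $Z$, let $j_q\ge1$ be the first column in which it does. Put $Z'=\{(q,j)\mid q\text{ occurs in }Z,\ j\ge j_q\}\supseteq Z$, and call $j-j_q$ the \emph{level} of $(q,j)\in Z'$. Fix $N$ in the subsequence, larger than all $j_q$, such that $\ph_N$ is finite on level $0$ and satisfies the atoms with head on level $0$ through their limit witnesses. Define
\[
 \psi(q,j)=\ph_N(q,j_q)+f(j-j_q)\ \text{ on }Z',\qquad \psi=\ph\ \text{ elsewhere},
\]
for a function $f\colon\Nat\to\Z$ to be chosen.

An atom with head on level $t$ is the shift by $t$ of an atom with head on level $0$. The shift of the latter's limit witness lies in $Z'$, on a level $t'\ge t$. If $t'=t$, the atom holds in $\psi$ by the choice of $N$. If $t'>t$, it holds once $f(t')-f(t)$ is large enough.

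An atom with head outside $Z'$ holds if the head is $-\infty$, or if its limit witness is outside $Z'$. Otherwise it holds once $f$ is large enough on the level of the witness.

Each $f(t)$ is thus subject to finitely many lower bounds, which involve only earlier values of $f$. Choosing $f$ recursively makes $\psi$ an infinite trajectory from $x$. The converse is trivial, and the set in question is defined by $\forall N\ge1\,\exists x'\,\Phi(x,x',N)$.
\end{proof}

Consider a max-plus linear system
\[
 x(j+1)=\max\bigl(\mathbf A\otimes x(j),\ \mathbf B\otimes u(j)\bigr),
\]
where $(\mathbf A\otimes x)_i=\max_l(\mathbf A_{il}+x_l)$, together with a finitely generated semimodule $\mathcal K=\{\mathbf K\otimes y\mid y\in\Zm^r\}$. The \emph{maximal controlled invariant subsemimodule} $\mathcal K^*$ consists of the states from which some sequence of controls $u(j)$ keeps the system in $\mathcal K$ forever~\cite{Katz}.

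\begin{corollary}[controlled invariance]\label{cor:control}
Given matrices $\mathbf A,\mathbf B,\mathbf K$ over $\Zm$, one can compute a Presburger formula for $\mathcal K^*\subseteq\Zm^k$. In particular, membership in $\mathcal K^*$ is decidable, and so is whether $\mathcal K^*$ contains a state other than $(-\infty,\dots,-\infty)$.
\end{corollary}

\begin{proof}
An equation between two max-plus linear forms is a conjunction of max-atoms. So ``$x=\mathbf K\otimes y$ and $x'=\max(\mathbf A\otimes x,\mathbf B\otimes u)$ for some $y,u$'' is a max-atom relation. Apply Theorem~\ref{thm:infinite}.
\end{proof}

\begin{remark}[real states]
With integer matrices, real states and controls reduce to integer ones. If $\ph$ satisfies max-atoms with integer constants, then so does $\lfloor\ph-\theta\rfloor$, for every real $\theta$. Also, $x=\max_i(\lfloor x-x_i\rfloor+x_i)$, where $i$ ranges over the finite coordinates. So $x$ starts an infinite real trajectory iff each of the vectors $\lfloor x-x_i\rfloor$ starts an infinite integer one.
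\end{remark}

\subsection{Beyond Flat Diagrams}

Flatness cannot be dropped from Theorem~\ref{thm:main}.

\begin{proposition}[nested repetition]\label{prop:nested}
For parametric diagrams with repetitions nested to depth two, where parameters may be shared, it is undecidable whether an entrance is winning for some parameter vector.
\end{proposition}

\begin{proof}
It is undecidable whether a finite system of equations $f_l(N_1,\dots,N_d)=0$, with integer polynomials of degree at most two, has a solution in positive integers~\cite{Mat}. Let $\mathcal P_c$ be a single $\forall$-position of weight $c$ between an entrance and an exit. Then $\mathcal P_c^{N_i}$ has total weight $cN_i$, and $(\mathcal P_c^{N_i})^{N_j}$ has total weight $cN_iN_j$. By composing these and closing the loop, we build cycles of weights $f_l$ and $-f_l$. Let the entrance lead to a $\forall$-position that chooses one of the cycles. The entrance is winning iff all $f_l$ vanish.
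\end{proof}

\begin{remark}[other limits]
Repetition of one component cannot be replaced by arbitrary words over several components. Each letter of a max-plus automaton is an oMPG in which only $\exists$ chooses. After adding a feedback wire from the final to the initial states, $\exists$ wins on a word iff the word has a run of nonnegative weight. Whether this holds for all words is undecidable~\cite{Krob,ABK}.

For flat diagrams, the existence of a winning $N$ is PSPACE-hard already with one parameter and all weights zero, since it includes nonemptiness of alternating automata over one letter~\cite{JS}. Its exact complexity remains open.
\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:windows}}\label{app:windows}

Let $k$ be the width of $\Sigma$. A \emph{crossing} of a window is a path inside it from its first column to its last. A crossing contains a crossing of every smaller window. The \emph{range} of a path is the smallest real interval that contains its heights. If a path lies within $n$ columns, it visits at most $kn$ nodes, so its range has length at most $Wkn$. Two paths are \emph{$g$-apart} if the distance between their ranges exceeds $g$.

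We prove the following for $r=k+1,k,\dots,0$. The case $r=0$ is the proposition.

\begin{quote}
$(Q_r)$ There is $L_r\ge1$ such that the conclusion of the proposition holds, with $G=L_r$, for every maximal solution on an interval of length at least $L_r$ that has $r$ pairwise $L_r$-apart crossings.
\end{quote}

No column has $k+1$ nodes, so $(Q_{k+1})$ holds vacuously. Assume $(Q_{r+1})$, and put
\[
 \ell=L_{r+1},\qquad c=Wk(2\ell+2),\qquad b=2\ell+3c .
\]
Below we define numbers $T$ and $n$ that depend only on $\Sigma$, $H$ and $\ell$. We then choose
\begin{equation}\label{eq:L}
 L_r>2(\ell+c)+2(n+1)b+W+2Tb .
\end{equation}
Let $\ph$ be maximal on an interval $I$ of length at least $L_r$, with pairwise $L_r$-apart crossings $\gamma_1,\dots,\gamma_r$, numbered from bottom to top. Let $I'$ be $I$ without its first $\ell$ and last $\ell$ columns.

\myparagraph{Step 1: thin layers.}
Let $j,j+1\in I'$, and consider the window $J=[j-\ell,j+1+\ell]$. Each $\gamma_i$ contains a crossing $\gamma_{i,j}$ of $J$, whose range has length at most $c$. Let $v$ be a node in column $j$ or $j+1$. By Lemma~\ref{lem:max}(2), a path inside $J$ joins $v$ to an end column of $J$. This path has a range of length at most $c$, and it contains a crossing of $[j-\ell,j]$ or of $[j+1,j+1+\ell]$.

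Suppose that $\ph(v)$ is at distance more than $\ell+c$ from the range of every $\gamma_{i,j}$. Then one of these two windows of length $\ell$ has $r+1$ pairwise $\ell$-apart crossings, and $(Q_{r+1})$ finishes the proof. So we may assume that this happens for no $j$ and no $v$.

Every node of $I'$ is then within $\ell+c$ of the range of some $\gamma_i$. By~\eqref{eq:L} the index $i$ is unique, and we call it the \emph{layer} of the node. We have:
\begin{itemize}
\item every layer meets every column of $I'$;
\item nodes of layer $i$ in columns $j,j+1$ differ in height by at most $b$, since they are all within $\ell+c$ of the range of $\gamma_{i,j}$;
\item a node of a higher layer exceeds any node of a lower layer by more than $L_r-2(\ell+c)$.
\end{itemize}

\myparagraph{Step 2: encoding by a word.}
The \emph{base} of a layer in a column is the least height of its nodes there. The \emph{offset} of a node is its height minus the base of its layer. The \emph{type} of column $j$ records $j\bmod p_0$, together with the layer and offset of each of its nodes. Offsets lie in $[0,b]$, so the number of types is bounded by some $T$ that depends only on $\Sigma$ and $b$. The \emph{letter} of step $j$ records the types of columns $j$ and $j+1$, and the increments of the $r$ bases, which lie in $[-b,b]$.

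Fix a window $I''\subseteq I'$ of length $n$. Let $\omega$ be its word of $n$ letters, and let $\mu_i$ be the base of layer $i$ in its first column. Consider a permutation $\omega'$ of $\omega$ that has the same first and last type, and in which consecutive letters have matching types. Starting from the bases $\mu_i$, it determines an assignment $\psi$ on $I''$ with the same end columns as $\ph$. In both $\ph$ and $\psi$, the nodes of layer $i$ have heights within $(n+1)b$ of $\mu_i$. By~\eqref{eq:L}, these $r$ intervals of heights are more than $W$ apart.

The assignment $\psi$ is a solution. Indeed, take an atom at some step of $\omega'$, and the corresponding atom at a step of $\omega$ with the same letter. A witness for the latter cannot lie in a lower layer than the head. If it lies in the same layer, its height relative to the head is determined by the letter. If it lies in a higher layer, it exceeds the head by more than $W$ in $\psi$ too. Either way it gives a witness in $\psi$.

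Maximality now gives $\psi\le\ph$. So no node has a higher layer in $\psi$ than in $\ph$. The two assignments have the same multiset of types, and hence the same sum of layer numbers. Therefore every node has the same layer in both, and every base of $\psi$ is at most the corresponding base of $\ph$.

If the sums of all bases are equal, then the bases are equal one by one. In that case no offset is larger in $\psi$ than in $\ph$. The offsets also have the same sum, so $\psi=\ph$ and $\omega'=\omega$.

\myparagraph{Step 3: exchanging loops.}
Some type occurs in at least $(n+1)/T$ columns of $I''$. Its occurrences cut out consecutive nonempty factors $\alpha_1,\dots,\alpha_s$ of $\omega$, where $s\ge n/T-1$. Let $t_i$ be the sum of all base increments in $\alpha_i$. Exchanging $\alpha_i$ and $\alpha_{i+1}$ gives a word $\omega'$ as in Step~2, and it changes the sum of all bases by
\[
 |\alpha_i|\,t_{i+1}-|\alpha_{i+1}|\,t_i .
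\]
By Step~2 this is at most $0$, and if it is $0$ then $\alpha_i\alpha_{i+1}=\alpha_{i+1}\alpha_i$. Thus the ratios $t_i/|\alpha_i|$ are nonincreasing. Nonempty words that commute have the same primitive root~\cite{Lothaire}. So the factors with a given ratio are consecutive, and they are powers of one primitive word.

At most $n/(2T)$ factors are longer than $2T$, so at least $n/(2T)-1$ have length at most $2T$. The ratios of these short factors lie in a finite set that does not depend on $n$. Put $C=2Tb$ and $h=\max\{2,H(1,C),\dots,H(2T,C)\}$. Choose $n$ so large that $h$ short factors must have the same ratio. Then $\omega$ has a factor $\rho^h$ with $p=|\rho|\le2T$.

Since $h\ge2$, the word $\rho$ starts and ends with the same type, so $p_0$ divides $p$. On the window of $\rho^h$, the nodes $v$ and $v+p$ have the same layer and offset. Hence $\Delta_p(v)$ is the total increment of that layer along $\rho$. This window is $(p,C)$-regular and has length at least $H(p,C)$. By~\eqref{eq:L} we have $p,C\le L_r$, which proves $(Q_r)$. \qed

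\section{Proof of Proposition~\ref{prop:five}}\label{app:five}

\myparagraph{Constants.}
Let $V=V^+\cup V^-$ be a partition of the nodes that is invariant under the shift by $p$, and in which both parts meet every column. It defines two systems of period $p$ and width less than $k$:
\begin{itemize}
\item $\Sigma^+$ has nodes $V^+$, and the atoms of $\Sigma$ with head in $V^+$, with their terms in $V^-$ deleted;
\item $\Sigma^-$ has nodes $V^-$, and the atoms of $\Sigma$ whose nodes all lie in $V^-$.
\end{itemize}
There are finitely many such partitions, and all these systems are tame by assumption. By~\eqref{eq:coarse}, there are a positive multiple $p'$ of $p$ and a number $B_0$ such that all their maximal solutions have at most $B_0$ $p'$-defects. Define, in this order,
\begin{gather*}
 D=W+2C,\qquad B_1=2B_0+3p',\qquad U=kp'(D+1),\qquad K=(U+1)(B_1+1),\\
 \Lambda=k(2K+3p'),\qquad E=(2\Lambda+1)(D+1),\qquad H=(2E+2)p' .
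\end{gather*}
In this appendix, \emph{defect} means $p'$-defect.

Suppose that a maximal solution $\ph$ has windows $J_1<\dots<J_5$ as in the statement. Restrict it to the interval $I=[a,b]$ from the first column of $J_1$ to the last column of $J_5$. Since $H\ge2p'$, the defects between the windows remain defects.

\myparagraph{Step 1: shearing.}
On $[a,b-p]$, both $\ph$ and $v\mapsto\ph(v+p)$ are maximal solutions. On the end columns their difference $\Delta_p$ lies in $[m,M]$. Applying Lemma~\ref{lem:max}(1) in both directions gives $m\le\Delta_p\le M$ throughout. If $m=M$, there would be no defects, so $m<M$.

Put $y(v)=\ph(v)-\frac Mp\,\col(v)$. Then
\begin{equation}\label{eq:fall}
 y(v+p)-y(v)\ \text{ is an integer in }[-2C,0].
\end{equation}
Since $|M/p|\le C$, close nodes differ in $y$ by at most $W+C\le D$. A \emph{band} is a closed real interval of length $D$. We say that a node is in, above or below a band according to its $y$-value.

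\myparagraph{Step 2: an empty band allows few defects.}
We claim the following. \emph{If a window $J$ has no node in a band, but has nodes on both sides of it, then $J$ contains at most $B_1$ defects.}

This is clear if $J$ has length less than $3p$, so assume otherwise. By~\eqref{eq:fall}, nodes $v$ and $v+p$ of $J$ lie on the same side. The two sides therefore extend to a $p$-periodic partition $V=V^+\cup V^-$, with $V^+$ above the band.

Each side has a node at distance at least $p$ from both end columns of $J$. By Lemma~\ref{lem:max}(2), a path inside $J$ joins this node to an end column. A path cannot jump over the band. So each side meets $p$ consecutive columns, and hence every column. The partition is thus one of those used to define $B_0$.

If $u\in V^+$ and $v\in V^-$ lie in equal or adjacent columns of $J$, then $\ph(u)-\ph(v)>D-C\ge W$. Hence a term in $V^-$ is never a witness for a head in $V^+$. Also, an atom with head in $V^-$ and a term in $V^+$ holds with slack at least $1$. It follows that $\ph$ restricts to solutions of $\Sigma^+$ and $\Sigma^-$ on $J$.

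Both restrictions are maximal. Otherwise Lemma~\ref{lem:max}(3) would raise one of them by at most $1$, keeping its end columns. Leaving the other side unchanged would preserve every atom of $\Sigma$, thanks to the slack. This would contradict the maximality of $\ph$.

So the restriction of $\ph$ to $J$ has at most $2B_0$ defects. Any other defect in $J$ is among its last $2p'$ columns. This proves the claim.

\myparagraph{Step 3: a nearly horizontal path.}
Call a node $v$ \emph{horizontal} if $y(v+p')=y(v)$. On $[a,b-p']$, the solution $\psi(v)=\ph(v+p')-Mp'/p$ satisfies $\psi\le\ph$, with equality exactly at the horizontal nodes. The window $J_3$ contains a horizontal node, since it is $p$-regular, has $M$ as a slope, and has length at least $p+p'$. By Lemma~\ref{lem:max}(2), a path of horizontal nodes leads from $J_3$ to column $a$, which lies in $J_1$, or to column $b-p'$, which lies in $J_5$.

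Put $J_*=J_2$ in the first case and $J_*=J_4$ in the second. The path passes over $J_*$ and over the two stretches that separate $J_*$ from its neighbours. Extend $J_*$ into these stretches, obtaining a window
\[
 J=J_{\mathrm{left}}\cup J_*\cup J_{\mathrm{right}}
\]
in which $J_{\mathrm{left}}$ and $J_{\mathrm{right}}$ each contain exactly $K$ defects. The path contains a crossing $\gamma$ of $J$. Any defect in $J_*$ is among its last $2p'$ columns, so $J$ contains at most $2K+2p'$ defects.

If a node $v$ of $J$ is horizontal and its column is not a defect, then $v+p'$ is horizontal and has the same $y$-value. So every $y$-value of a horizontal node of $J$ also occurs in a defect column of $J$, or in one of the last $p'$ columns of $J$. There are therefore at most $\Lambda$ such values.

Let $h$ be a $y$-value on $\gamma$. Consecutive values on $\gamma$ differ by at most $D$, so all of them lie in $[h-\Lambda D,h+\Lambda D]$. The interval $(h+\Lambda D,h+E]$ contains $\Lambda+1$ disjoint bands, and so does $[h-E,h-\Lambda D)$. Choose in the first an \emph{upper band}, and in the second a \emph{lower band}, neither of which contains a horizontal node of $J$.

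\myparagraph{Step 4: counting defects.}
The window $J_*$ is $p$-regular and has the slope $m<M$. So it contains $2E+2$ nodes $v,v+p,v+2p,\dots$ along which $y$ falls by at least $1$ each time. One of them, say $u$, has $|y(u)-h|>E$.
\begin{itemize}
\item If $y(u)<h-E$, let $J'=J_{\mathrm{right}}$ and take the lower band. By~\eqref{eq:fall}, the nodes $u+p,u+2p,\dots$ are below it, while $\gamma$ is above it.
\item If $y(u)>h+E$, let $J'=J_{\mathrm{left}}$ and take the upper band. By~\eqref{eq:fall}, the nodes $u-p,u-2p,\dots$ are above it, while $\gamma$ is below it.
\end{itemize}
In both cases, any $p$ consecutive columns of $J'$ contain nodes on both sides of the chosen band.

The nodes of $J'$ form at most $kp'$ sequences $v,v+p',v+2p',\dots$. Along each of them $y$ never increases. It falls by at least $1$ after each visit to the band, because the band contains no horizontal node. So each sequence visits the band at most $D+1$ times, and at most $U$ columns of $J'$ have a node in the band.

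Deleting these columns leaves at most $U+1$ windows. Each contains at most $B_1$ defects, by Step~2 if it has at least $p$ columns, and trivially otherwise. Hence $J'$ contains at most $U+(U+1)B_1<K$ defects. But $J'$ was chosen to contain exactly $K$, a contradiction. \qed

\end{document}
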